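# Zubov's Equation for Safe Domains of Attraction in Discrete Time: A Short Proof under Local Exponential Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zubov's method describes a domain of attraction as a sublevel set of the solution to a functional equation. Serry, Li, Zhou, Zhang, and Liu obtained such a description for discrete-time systems with continuous dynamics, a locally exponentially stable origin, and an open safe set, using a cost with quadratic bounds multiplied by a barrier function. Their Zubov equation has exactly one bounded solution that is continuous and zero at the origin. This solution is continuous everywhere, and its strict 1-sublevel set is the safe domain of attraction. The existing proof follows trajectories, with separate arguments for openness of the domain, continuity inside it, behavior at its boundary, and uniqueness. In this work, we give a short, self-contained proof under the same assumptions. We measure the gap between the values of a solution near a point and the value function at that point, and an elementary maximum principle shows that this gap is zero. Uniqueness and continuity are thus obtained together, while openness and boundary behavior become corollaries.

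**Index Terms**—Domain of attraction, discrete-time systems, state constraints, Zubov's theorem, maximum principle

## I. Introduction

A state belongs to the safe domain of attraction (DOA) of an equilibrium if its trajectory converges to the equilibrium without ever violating the state constraints. Exact descriptions of this set are the starting point for numerical methods that aim to recover all of it. In this paper, we revisit the proof of one such description for discrete-time autonomous systems, due to Serry, Li, Zhou, Zhang, and Liu [1].

Describing a DOA by an equation goes back to Zubov [2], whose method was carried over to difference equations by O'Shea [3]. Under suitable stability conditions, the sum of a positive definite cost along a trajectory is finite exactly on the DOA and solves a Lyapunov equation there [4], [5]. An exponential transformation turns this sum into a bounded function on the whole state space. For perturbed continuous-time systems, that function has been characterized as a viscosity solution [6], [7]. Xue, Zhan, and Li [8] treated discrete-time systems with disturbances and state constraints, under Lipschitz-type conditions and for bounded safe sets.

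For unperturbed systems, these conditions were removed in [1]. There, the dynamics are continuous, the origin is locally exponentially stable, and the safe set is an open neighborhood of the origin. The cost is a function with quadratic bounds multiplied by a barrier for the safe set. The main theorem makes three assertions about the resulting bounded value function $\mathcal W$:

1. The safe DOA is the set where $\mathcal W<1$.
2. $\mathcal W$ is continuous on $\mathbb R^n$.
3. $\mathcal W$ is the only bounded solution of the Zubov equation that is continuous and zero at the origin.

Most of the proof in [1] is spent on the last two assertions. Continuity is assembled from openness of the DOA, a tail estimate inside the DOA, and an analysis of entry times near its boundary. Uniqueness is assembled from an a priori bound, a logarithmic change of variables, and four cases for the fate of a trajectory. Recent extensions to uncertain systems [9] and controlled systems [10] keep this plan.

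Another line of work treats Zubov's equation through a linear operator. Meng, Zhou, and Liu [11] observed, in continuous time, that $1-\mathcal W$ is fixed by a weighted composition operator. Tang [12], [13] studied such operators on weighted spaces of continuous functions and, under the hypotheses of [13], identified the Zubov function as the unique invariant element. The theorem of [1], however, admits competing solutions that may be discontinuous away from the origin and may approach zero there at any rate.

In this work, we prove assertions 2 and 3 by a single inequality. Given a competing solution $w$, we consider
$$e(x)=\limsup_{y\to x}|w(y)-\mathcal W(x)|,$$
where $y=x$ is allowed. The identity $e\equiv0$ says both that $w=\mathcal W$ and that $\mathcal W$ is continuous. One use of the equation gives $e\le q\cdot(e\circ f)$, where $f$ defines the dynamics and the factor $q\le 1$ is close to $1$ only near the origin. Since $e$ is small there, its supremum must be zero. This argument needs no iteration, no function space, and no distinction between safe, unsafe, convergent, and nonconvergent states. Exponential stability is used once, to sum a geometric series.

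The ideas behind the argument have precedents. Obtaining uniqueness and continuity together from a comparison of semicontinuous envelopes is the method of Barles and Perthame [14] for viscosity solutions; see also [15]. Bounding a supremum by a discounted copy of itself is standard in dynamic programming [16], and the linear form of the equation is the one used in [11]. The theorem and the value functions are those of [1]. Our contribution is the proof, which recovers every statement in Sections IV–VIII of [1] and relies on none of the cited results. The neural network training and verification in [1] are not considered.

Section II fixes notation, and Section III states the problem. The value functions are defined in Section IV and related to the safe DOA in Section V. Section VI derives the equations and proves uniqueness and continuity. Section VII deduces the remaining properties, and Section VIII concludes.

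## II. Notation and Preliminaries

We write $\mathbb R_+$ and $\mathbb Z_+$ for the non-negative reals and integers, $\|\cdot\|$ for the Euclidean norm, $\mathbb B_n$ for the closed unit ball of $\mathbb R^n$, and $0_n$ for the origin. The interval $[0,\infty]$ carries its usual topology, and $\exp(-\infty):=0$. For $f\colon\mathbb R^n\to\mathbb R^n$, the $k$th iterate is $f^k$, and a set $S$ is invariant if $f(S)\subseteq S$.

Upper limits include the center point: for a bounded $g\colon\mathbb R^n\to\mathbb R$,
$$\limsup_{y\to x}g(y):=\inf_{\delta>0}\ \sup_{\|y-x\|\le\delta}g(y).$$
If $f$ is continuous, then every ball about $f(x)$ contains the image of a ball about $x$, so
$$\limsup_{y\to x}g(f(y))\le\limsup_{z\to f(x)}g(z). \tag{1}$$

## III. Problem Setup

We study the system
$$x_{k+1}=f(x_k),\quad k\in\mathbb Z_+, \tag{2}$$
where $f\colon\mathbb R^n\to\mathbb R^n$. Its trajectory from $x$ is $\varphi_x(k):=f^k(x)$. The three numbered assumptions in this section and the next are those of [1], and they are in force throughout.

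**Assumption 1.** The map $f$ is continuous and $f(0_n)=0_n$. There are constants $r>0$, $M\ge1$, and $0<\lambda<1$ such that
$$\|\varphi_x(k)\|\le M\lambda^k\|x\|,\quad x\in r\mathbb B_n,\ k\in\mathbb Z_+.$$

**Assumption 2.** The safe set $\mathcal X\subseteq\mathbb R^n$ is an open neighborhood of $0_n$.

The safe DOA is
$$\mathcal D_0^{\mathcal X}:=\Big\{x\in\mathbb R^n \;\Big|\; \varphi_x(k)\in\mathcal X\ \ \forall k\in\mathbb Z_+,\ \lim_{k\to\infty}\varphi_x(k)=0_n\Big\}.$$
It contains $0_n$. It is also invariant, since shifting a safe convergent trajectory by one step gives another one.

## IV. Value Functions

In this section, we recall the value functions of [1] and record the two facts about them that the proofs need.

**Assumption 3.** The function $\alpha\colon\mathbb R^n\to\mathbb R_+$ is continuous, and there are constants $\alpha_m,\alpha_M>0$ with
$$\alpha_m\|x\|^2\le\alpha(x)\le\alpha_M\|x\|^2,\quad x\in\mathbb R^n.$$
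The function $\gamma\colon\mathbb R^n\to[0,\infty]$ has the following properties:

1. On $\mathcal X$, it is finite, continuous, and bounded below by a constant $\underline\gamma>0$.
2. Outside $\mathcal X$, it equals $\infty$.
3. It tends to $\infty$ along every sequence that converges to a point of $\partial\mathcal X$.

Define the running cost and the discount factor by
$$\ell(x):=\gamma(x)\alpha(x),\qquad q(x):=\exp(-\ell(x)).$$
As $\alpha>0$ outside $\mathcal X$, the product is well defined, and it is finite exactly on $\mathcal X$. With $c:=\underline\gamma\,\alpha_m>0$, we have
$$\ell(x)\ge c\|x\|^2,\quad x\in\mathbb R^n. \tag{3}$$
The value functions $\mathcal V\colon\mathbb R^n\to[0,\infty]$ and $\mathcal W\colon\mathbb R^n\to[0,1]$ are
$$\mathcal V(x):=\sum_{k=0}^\infty\ell(\varphi_x(k)),\qquad \mathcal W(x):=1-\exp(-\mathcal V(x)).$$
Splitting the series gives, for all $x\in\mathbb R^n$ and $N\ge1$,
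$$\mathcal V(x)=\sum_{k=0}^{N-1}\ell(\varphi_x(k))+\mathcal V(\varphi_x(N)). \tag{4}$$

**Lemma 1.** (a) The function $q$ is continuous on $\mathbb R^n$. (b) The functions $\mathcal V$ and $\mathcal W$ are continuous and zero at the origin.

*Proof:* (a) The three properties of $\gamma$ make it continuous as a map into $[0,\infty]$. Since $\alpha$ is continuous, and positive wherever $\gamma=\infty$, the map $\ell$ is continuous into $[0,\infty]$. Hence $q$ is continuous.

(b) Choose $\theta>0$ with $\theta\mathbb B_n\subseteq\mathcal X$, and let $\Gamma$ be the maximum of $\gamma$ on this ball. If $\|x\|\le\min\{r,\theta/M\}$, then $\varphi_x$ stays in the ball, so
$$0\le\mathcal W(x)\le\mathcal V(x)\le\frac{\Gamma\alpha_MM^2}{1-\lambda^2}\|x\|^2. \qquad\blacksquare$$

## V. Characterizing the Safe DOA

We now identify the safe DOA as a sublevel set of each value function.

**Theorem 2** ([1, Theorem 2]). Under Assumptions 1–3,
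$$\mathcal D_0^{\mathcal X}=\{x\in\mathbb R^n\mid\mathcal V(x)<\infty\}=\{x\in\mathbb R^n\mid\mathcal W(x)<1\}.$$

*Proof:* The last two sets agree by the definition of $\mathcal W$. If $\mathcal V(x)<\infty$, the terms $\ell(\varphi_x(k))$ are finite and tend to zero. Thus $\varphi_x$ stays in $\mathcal X$ and, by (3), converges to $0_n$. Conversely, let $x\in\mathcal D_0^{\mathcal X}$. The sum in (4) is finite for every $N$, and the last term is finite for large $N$ by Lemma 1(b). $\blacksquare$

## VI. Lyapunov and Zubov Equations

In this section, we derive the equations for $\mathcal V$ and $\mathcal W$ and then prove the main result. Set
$$\xi(x):=1-q(x),\qquad \beta(x):=\exp(\ell(x))-1.$$

**Theorem 3** ([1, Theorems 6–8]). Under Assumptions 1–3, $\mathcal V$ solves the Lyapunov equation
$$v(x)=\ell(x)+v(f(x)) \tag{5}$$
on $\mathbb R^n$, and $\mathcal W$ solves the Zubov equation
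$$w(x)-w(f(x))=\xi(x)\big(1-w(f(x))\big) \tag{6}$$
on $\mathbb R^n$. At each $x\in\mathcal X$, and for any real-valued $w$, equation (6) is equivalent to
$$w(x)-w(f(x))=\beta(x)\big(1-w(x)\big). \tag{7}$$

*Proof:* For $\mathcal V$, equation (5) is (4) with $N=1$. Equation (6) is a rearrangement of
$$1-w(x)=q(x)\big(1-w(f(x))\big), \tag{8}$$
which $\mathcal W$ satisfies, as we see by applying $t\mapsto\exp(-t)$ to (5). For $x\in\mathcal X$, dividing (8) by $q(x)=1/(1+\beta(x))>0$ and rearranging gives (7), and these steps are reversible. $\blacksquare$

### A. Uniqueness and continuity on the whole state space

The main result rests on the following maximum principle.

**Lemma 4.** Let $e\colon\mathbb R^n\to\mathbb R_+$ be bounded, and continuous and zero at the origin. If $e(x)\le q(x)\,e(f(x))$ for all $x\in\mathbb R^n$, then $e\equiv0$.

*Proof:* Suppose that $s:=\sup e>0$, and choose points $z_k$ with $e(z_k)\to s$. By (3),
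$$e(z_k)/s\le q(z_k)\le\exp(-c\|z_k\|^2).$$
The left side tends to $1$, so $z_k\to0_n$. But then $e(z_k)\to0$, a contradiction. $\blacksquare$

**Theorem 5** ([1, Corollary 1 and Theorem 11]). Under Assumptions 1–3, $\mathcal W$ is continuous on $\mathbb R^n$. It is the only bounded solution of (6) on $\mathbb R^n$ that is continuous and zero at the origin.

*Proof:* By Lemma 1(b) and Theorem 3, $\mathcal W$ is such a solution. Let $w$ be any such solution, possibly $\mathcal W$ itself, and define the bounded function
$$e(x):=\limsup_{y\to x}|w(y)-\mathcal W(x)|.$$
For $\|x\|<\delta$, we have $e(x)\le\sup_{\delta\mathbb B_n}|w|+\sup_{\delta\mathbb B_n}\mathcal W$, and this bound tends to zero with $\delta$. Thus $e$ is continuous and zero at the origin.

Subtracting (8) for $w$ at $y$ from (8) for $\mathcal W$ at $x$ gives
$$w(y)-\mathcal W(x)=q(x)\big(w(f(y))-\mathcal W(f(x))\big)+\big(q(x)-q(y)\big)\big(1-w(f(y))\big).$$
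Fix $x$ and let $y\to x$. The last product tends to zero, because $q$ is continuous and $w$ is bounded. Applying (1) with $g(z)=|w(z)-\mathcal W(f(x))|$, we obtain
$$e(x)\le q(x)\,e(f(x)).$$
By Lemma 4, $e\equiv0$. Since the upper limit includes $y=x$, this means that $w(x)=\mathcal W(x)$ and that $w(y)\to w(x)$ as $y\to x$, for every $x\in\mathbb R^n$. $\blacksquare$

Theorems 2 and 5 are the three assertions listed in the introduction.

**Remark 1.** The state constraint needs no separate treatment in this proof. It enters only through $q$, which vanishes outside $\mathcal X$ and is continuous across $\partial\mathcal X$. The DOA and its boundary do not appear at all.

### B. Uniqueness on the safe DOA

For solutions given only on $\mathcal D_0^{\mathcal X}$, boundedness is not needed. Here we use the classical argument of following the difference of two solutions to the origin (cf. [4]).

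**Theorem 6** (cf. [1, Lemma 9 and Theorem 10]). Under Assumptions 1–3, let $u\colon\mathcal D_0^{\mathcal X}\to\mathbb R$ be continuous and zero at the origin. If $u$ solves (5) on $\mathcal D_0^{\mathcal X}$, then $u=\mathcal V$ there. If $u$ solves (6) on $\mathcal D_0^{\mathcal X}$, then $u=\mathcal W<1$ there.

*Proof:* Let $d:=|u-\mathcal V|$ in the first case and $d:=|u-\mathcal W|$ in the second. By Theorem 2, $\mathcal V$ is finite and $\mathcal W<1$ on the invariant set $\mathcal D_0^{\mathcal X}$. Subtracting two copies of (5), or of (8), gives $d(x)\le d(f(x))$ on this set. Hence $d(x)\le d(\varphi_x(k))$ for all $k$. The right side tends to zero by Lemma 1(b) and the hypothesis on $u$. $\blacksquare$

## VII. Properties of the DOA and the Value Functions

The properties that [1] establishes on the way to its main theorem now follow from that theorem.

**Corollary 1** ([1, Theorem 1, Lemma 3, and Theorems 4 and 5]). Under Assumptions 1–3, the set $\mathcal D_0^{\mathcal X}$ is nonempty, invariant, and open. The functions $\mathcal V$ and $\mathcal W$ are positive definite. The function $\mathcal V$ is continuous on $\mathcal D_0^{\mathcal X}$, and $\mathcal V(z_k)\to\infty$ whenever $z_k\to x\in\partial\mathcal D_0^{\mathcal X}$.

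*Proof:* Nonemptiness and invariance were noted in Section III. The set $\mathcal D_0^{\mathcal X}=\{\mathcal W<1\}$ is open because $\mathcal W$ is continuous. Positive definiteness follows from $\mathcal V(0_n)=0$, $\mathcal V\ge\ell$, and (3). Finally, $\mathcal V=-\ln(1-\mathcal W)$ is continuous as a map from $\mathbb R^n$ into $[0,\infty]$. It equals $\infty$ on $\partial\mathcal D_0^{\mathcal X}$, since an open set contains none of its boundary points. $\blacksquare$

**Remark 2.** The exponential estimate in Assumption 1 was used only to prove Lemma 1(b). All of the results therefore remain valid if that estimate is replaced by the condition that $\mathcal V(x)\to0$ as $x\to0_n$, with the other assumptions unchanged. A related relaxation, to summable decay rates, appears in [9].

## VIII. Conclusion

We gave a short proof of the Zubov characterization of safe DOAs in [1], for continuous discrete-time dynamics with a locally exponentially stable origin, an open safe set, and the costs of Assumption 3. Once the value function is known to be continuous at the origin, one application of a maximum principle yields both its global continuity and its uniqueness among bounded solutions that are continuous and zero at the origin. A natural next step is to examine whether the argument also shortens the set-based theories of [9], [10], whose uniqueness statements concern a different class of solutions.
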